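\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Theorem}{\indent Theorem}
\newtheorem{Lemma}{\indent Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Proof}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{\textbf{The Smallest Cell Counts that Allow a Central Limit Theorem for Symmetric KL Divergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the symmetric Kullback--Leibler (KL) divergence from $n$ labelled observations on a finite alphabet of any size. The label probability is fixed, the asymptotic variance lies between two positive constants, and every cell has expected count at least $a\ln n$. We show that there is an absolute constant $a_*\in(1/12,1/10)$ such that some estimator satisfies a uniform Central Limit Theorem (CLT) if $a>a_*$, while no estimator is uniformly $\sqrt n$-consistent if $a<a_*$. Below $a_*$ we find the minimax error up to logarithmic factors. If the likelihood ratios and their reciprocals are at most $\ln^2n$, and $\sqrt n/\ln^5n$ observations may be corrupted, the threshold is exactly $1/\pi^2$.
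\end{abstract}

{\small\textbf{\textit{Keywords---}} Symmetric KL divergence, Central Limit Theorem, minimax lower bound, sharp threshold.}

\section{Introduction}

Let $(X,Y)$ have law $P$ on $\{1,\dots,r\}\times\{0,1\}$, and write
$$
p=P(Y=1),\quad q=1-p,\quad p_j=P(X=j\,|\,Y=1),\quad q_j=P(X=j\,|\,Y=0).
$$
The symmetric KL divergence, or Jeffreys divergence, between $\mathbf p=(p_j)$ and $\mathbf q=(q_j)$ is
$$
\mathcal D(P):=\sum_{j=1}^r(p_j-q_j)\ln\frac{p_j}{q_j}.
$$
Rojas and Logachov \cite{RL} study its plug-in estimator from an i.i.d.\ sample $S=((X_i,Y_i))_{i\le n}$. For a fixed $P$ with positive cells this estimator is strongly consistent and asymptotically normal at rate $\sqrt n$. With
$$
b_j=1+\ln\frac{p_j}{q_j}-\frac{q_j}{p_j},\qquad c_j=1+\ln\frac{q_j}{p_j}-\frac{p_j}{q_j},
$$
the limiting variance is\footnote{This is the variance given by the linearization in \cite{RL}. The formula printed there has superfluous sums over $i$ and lacks the factors $1/p$, $1/q$ in the label terms.}
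$$
\sigma^2(P)=\frac1p\Var_{\mathbf p}(b)+\frac1q\Var_{\mathbf q}(c).
$$
The exponential inequalities behind the proof in \cite{RL} deteriorate as $\min_jp_j$ and $\min_jq_j$ decrease. We ask how small these minima can be before the CLT fails for \emph{every} estimator.

We need some notation. Fix $p\in(0,1)$ and $0<\sigma_1<\sigma_2<\infty$, and put $L:=\ln n$. For $a>0$, let $\cM_n(a)$ be the set of laws $P$, with any $r\ge2$, such that $P(Y=1)=p$ and
$$
\min_j\min(npp_j,\,nqq_j)\ge aL,\qquad \sigma_1\le\sigma(P)\le\sigma_2 .
$$
Let $\cM'_n(a)$ be the subset on which $L^{-2}\le p_j/q_j\le L^2$ for all $j$. Estimators may use an independent auxiliary random variable. The error of an estimator $T$ under $k$ corruptions is
$$
e_k(T):=\max\{|T(S')-\mathcal D(P)|:\ S'\text{ differs from }S\text{ in at most }k\text{ pairs}\},
$$
so $e_0(T)$ is the ordinary error. We use $k=0$ and $k=k_n:=\lfloor\sqrt n/L^5\rfloor$. For fixed $P$ with positive cells, $k_n$ corruptions have no effect on the CLT of \cite{RL}.

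The answer involves two exponents. Let $H=\{z\in\mathbb C:\re z<1\}$. Let $\cV(a)$ be the set of subharmonic functions $u$ on $H$ such that
$$
u(z)\le a(\re z-1)\ \text{ on }H,\qquad u(z)\le-\tfrac12\ \text{ on }H\cap\{|z|\le1\}.
$$
Let $\cU(a)$ be the subset for which $u(z)\le-\frac12-\frac a2(1-|z|^2)$ on $H\cap\{|z|\le1\}$. Define
\begin{align*}
\gamma(a)&:=-\sup\{u(z):\ u\in\cU(a),\ z\in(-\infty,0]\},&& a>0,\\
\beta(a)&:=\frac1\pi\arcsin(\pi\sqrt a)+\sqrt{a(1-\pi^2a)},&&0<a\le\pi^{-2}.
\end{align*}
We prove that $\gamma(a)=1/2$ has a single root $a_*$ and that $1/12<a_*<1/10$. For $a>a_*$ some estimator satisfies the CLT with variance $\sigma^2(P)$, uniformly on $\cM_n(a)$. For $a<a_*$ the best possible error is $n^{-\gamma(a)}$ up to powers of $L$. On $\cM_n'(a)$ with $k_n$ corruptions, the same statements hold with $1/\pi^2$ and $\beta$ in place of $a_*$ and $\gamma$. Hence for $a_*<a<1/\pi^2$ the CLT is attainable, but only by estimators that $o(\sqrt n)$ corruptions can spoil. We do not have a closed form for $a_*$, and we do not decide whether the CLT holds at the two thresholds themselves.

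Our estimators have the following form. Let $\psi$ be the digamma function and let $h$ be a finitely supported sequence. Put $g(k)=\psi(k+1)-h(k)$ for $k\ge0$, and $g(-1)=0$. Draw an independent Poisson variable $\tilde n$ with mean $n'=n-n^{2/3}$. Let $N_j$ and $M_j$ count the pairs $(j,1)$ and $(j,0)$ among the first $\tilde n$ observations, and set
\begin{equation}\label{est}
T_h:=\frac{\sum_jN_j\big(g(N_j-1)-g(M_j)\big)}{\sum_jN_j}+\frac{\sum_jM_j\big(g(M_j-1)-g(N_j)\big)}{\sum_jM_j}.
\end{equation}
If $\tilde n>n$ or a denominator vanishes, set $T_h=0$. The correction $h$ will depend only on $n$ and $a$. We obtain it by convex duality, not by a formula.

Limit laws for empirical divergences at fixed distributions are given in \cite{RL,BL,SGK}. On growing alphabets, Han, Jiao and Weissman \cite{HJW} and Bu, Zou, Liang and Veeravalli \cite{BZLV} found the minimax rate for the KL divergence under a bound on the likelihood ratio. Their classes put no lower bound on the cells. Their error contains a term of order at least $r/(n\ln n)$, so it gives no polynomial rate when $r$ is of order $n/\ln n$, as it can be in $\cM_n(a)$. A lower bound on the masses is standard in support size estimation, where Wu and Yang \cite{WY} found the logarithm of the minimax risk up to constant factors. Digamma corrections go back to Grassberger; see \cite{Gr}. For the logarithm of a Poisson mean $\lambda$ they leave a bias of about $e^{-\lambda}$ or $e^{-2\lambda}$, which corresponds to $a=1/2$ or $a=1/4$.

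In method, the closest works are those of Polyanskiy, Suresh and Wu \cite{PSW} and Polyanskiy and Wu \cite{PW}. They locate the end of the parametric rate in population recovery and in species problems. From them we take the duality between estimators and pairs of priors, and the use of maximum principles for generating functions. The reduction to two Poisson mixtures follows \cite{WY}. Producing holomorphic functions from subharmonic ones by the Ohsawa--Takegoshi theorem is an idea of Demailly \cite{De}.

\section{Main results}

Throughout, $n$ is large, and $C,c$ denote positive constants that depend only on $a,p,\sigma_1,\sigma_2$. The symbols $O_{\PP}$ and $o_{\PP}$ are uniform over the class of laws under discussion. We write $\Pi_k(\lambda)=e^{-\lambda}\lambda^k/k!$.

\begin{Theorem}\label{t1} (\textbf{The exponent})
The function $\gamma$ is continuous and strictly increasing, and $\gamma(a)=\beta(a)$ for $0<a\le1/(\pi^2+4)$. The equation $\gamma(a)=1/2$ has a unique root $a_*$, and $1/12<a_*<1/10<1/\pi^2$.
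\end{Theorem}

\Proof Since
\begin{equation}\label{elem}
\re(1-z)-\tfrac12(1-|z|^2)=\tfrac12|1-z|^2\ge0,
\end{equation}
the function $a(\re z-1)-\frac12$ belongs to $\cU(a)$. Hence $a\le\gamma(a)\le a+\frac12$. Let $a<a'$ and $\theta=a/a'$. If $u\in\cU(a')$, then $u(\theta z)+(a'-a)/2$ belongs to $\cU(a)$. If $u\in\cU(a)$, then $u/\theta\in\cU(a')$. Therefore
$$
\gamma(a)+\frac{a'-a}2\le\gamma(a')\le\frac{a'}a\gamma(a),
$$
which gives continuity and strict monotonicity. The remaining claims follow from Lemma~\ref{l1}.\done

\begin{Theorem}\label{t2} (\textbf{Lower bounds}) With the infimum over all estimators:

(i) if $0<a<a_*$, then $\gamma(a)<1/2$ and
$$
\liminf_{n\to\infty}\ \inf_T\sup_{P\in\cM'_n(a)}\PP\big(e_0(T)>L^{-10}n^{-\gamma(a)}\big)\ge\frac12;
$$

(ii) if $0<a<1/\pi^2$, then $\beta(a)<1/2$ and
$$
\liminf_{n\to\infty}\ \inf_T\sup_{P\in\cM'_n(a)}\PP\big(e_{k_n}(T)>L^{-12}n^{-\beta(a)}\big)\ge\frac12.
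$$
\end{Theorem}

\Proof Put $(\Gamma,t,k)=(\gamma(a),1,0)$ in case (i) and $(\Gamma,t,k)=(\beta(a),L^{-2},k_n)$ in case (ii). Then $\Gamma<1/2$ by Theorem~\ref{t1} and Lemma~\ref{l1}. Let $A=aL+1$, and take $f_0$, $f$, $w_i$, $d_i$ from Lemma~\ref{l2}.

\emph{Two priors.} For the two-symbol law with $\mathbf p=(s,1-s)$ and $\mathbf q=(\frac12,\frac12)$, the value of $\sigma$ is continuous in $s$, vanishes at $s=\frac12$, and tends to infinity as $s\to1$. Fix $s$ for which it lies in $(\sigma_1,\sigma_2)$.

Let $m=\lfloor n/L^5\rfloor$ and $r=m+2$. Under the prior with sign $\pm$, let $\lambda_1,\dots,\lambda_m$ be independent with density $f_0\pm tf$. Their mean is $A+L$ for both signs. Take non-random $\lambda_{m+1},\lambda_{m+2}$ in the ratio $s:(1-s)$, such that $\Lambda=\sum_{j\le r}\lambda_j$ has mean $\bar\Lambda=np(1+2n^{-1/3})$. Put $p_j=\lambda_j/\Lambda$. Put $q_j=A/(nq)$ for $j\le m$, and divide the remaining mass of $\mathbf q$ equally between the last two symbols. This defines random laws $P^\pm$.

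We have $\Var\Lambda\le CmL^2\le n$ and $\PP(\lambda_1>2L^2)\le Cn^{-2}$. So with probability tending to one,
\begin{equation}\label{good}
|\Lambda-\bar\Lambda|\le pn^{2/3},\qquad\max_{j\le m}\lambda_j\le2L^2.
\end{equation}
On this event $npp_j\ge A/(1+3n^{-1/3})\ge aL$ and $c\le p_j/q_j\le CL$ for all $j$. Moreover,
$$
\sum_{j\le m}(p_j+q_j)(1+b_j^2+c_j^2)\le CmL^4/n\to0 .
$$
Hence $\sigma(P^\pm)$ converges, uniformly on \eqref{good}, to its value for the two-symbol law. Thus $P^\pm\in\cM_n'(a)$ on \eqref{good}.

\emph{Separation.} Because $\sum_j(p_j-q_j)=0$, a common factor inside the logarithms does not change $\mathcal D$. So
$$
\mathcal D(P^\pm)=\frac{Z_1}\Lambda-Z_2,\qquad Z_1=\sum_j\lambda_j\ln\frac{\lambda_j}{nq_j},\quad Z_2=\sum_jq_j\ln\frac{\lambda_j}{nq_j}.
$$
For $j\le m$ the variables $\lambda_j/L$ are at least $a$ and have uniformly exponential tails. Hence $\EE Z_1=O(n)$, $\Var Z_1\le Cn$ and $\Var Z_2\le C/n$. It follows that $\mathcal D(P^\pm)=D_\pm+O_{\PP}(n^{-1/2})$, where $D_\pm=\EE_\pm Z_1/\bar\Lambda-\EE_\pm Z_2$. By \eqref{gap},
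$$
D_+-D_-=\frac{2tm}{\bar\Lambda}\int f(\lambda)\lambda\ln\lambda\,d\lambda-\frac{2tmA}{nq}\int f(\lambda)\ln\lambda\,d\lambda\ \ge\ ctL^{-9}n^{-\Gamma}.
$$
Put $\Delta=tL^{-10}n^{-\Gamma}$. Since $\Gamma<1/2$, under any coupling of the priors
\begin{equation}\label{sep}
\PP\big(\mathcal D(P^+)-\mathcal D(P^-)>2\Delta\big)\to1.
\end{equation}

\emph{Coupling of the counts.} Given the $\lambda_j$, let $N_j^\pm$ be independent Poisson variables with these means. Unconditionally, the coordinates of $N^\pm$ are independent, $\PP(N_j^\pm=i)=w_i\pm td_i$ for $j\le m$, and the laws of the last two coordinates do not depend on the sign.

In case (i), by \eqref{dist}, the squared Hellinger distance between the laws of $N^+$ and $N^-$ is at most $2m\sum_id_i^2/w_i\le CmL/n\to0$. So we can couple them to be equal with probability tending to one. In case (ii) we couple each coordinate maximally. Then \eqref{dist} gives
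$$
\EE\sum_j|N_j^+-N_j^-|\le2tm\sum_ii|d_i|\le C\sqrt n/L^6=o(k_n).
$$
In both cases $\sum_j|N_j^+-N_j^-|\le k$ with probability tending to one. We extend the coupling by drawing $P^\pm$ from its conditional law given $N^\pm$.

\emph{Coupling of the samples.} Independently draw the labels $Y_i$, and the $X_i$ with $Y_i=0$, and use them for both signs. Let $n_1=\sum_iY_i$. Regard $N^+$ and $N^-$ as two urns with $N_j^\pm$ balls of colour $j$, of which $\min(N_j^+,N_j^-)$ are shared. By \eqref{good}, both urns contain at least $n_1$ balls with probability tending to one.

Order all balls uniformly at random and select the first $n_1$ of each urn. The two selections have at least $n_1-\sum_j|N_j^+-N_j^-|$ balls in common. Pair the selections so that each common ball is paired with itself, and assign the pairs uniformly at random to the positions with $Y_i=1$. If an urn is too small, replace its selection by $n_1$ fresh draws from the corresponding $\mathbf p$.

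Given $P^\pm$ and its total size, each urn is multinomial. Hence we obtain samples $S^\pm$ that are i.i.d.\ from $P^\pm$ given $P^\pm$. With probability tending to one they differ in at most $k$ pairs. On this event and the event in \eqref{sep}, the number $T(S^-)$ cannot be within $\Delta$ of both $\mathcal D(P^+)$ and $\mathcal D(P^-)$. So $e_k(T)>\Delta$ for at least one sign, where we use the same auxiliary variable for both. The probabilities of $e_k(T)>\Delta$ under the two priors therefore sum to at least $1-o(1)$, uniformly in $T$. Since $P^\pm\in\cM'_n(a)$ with probability tending to one, the theorem follows.\done

\begin{Theorem}\label{t3} (\textbf{Central Limit Theorem}) Let $h$ be given by Lemma~\ref{l3}(i). If $a>a_*$, then
\begin{equation}\label{clt}
\sup_{P\in\cM_n(a)}\ \sup_{x\in\mathbb R}\left|\PP\left(\frac{\sqrt n\,(T_h-\mathcal D(P))}{\sigma(P)}\le x\right)-\Phi(x)\right|\to0,
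\end{equation}
where $\Phi$ is the standard normal distribution function. If $0<a\le a_*$, then $e_0(T_h)=O_{\PP}(Ln^{-\gamma(a)})$ on $\cM_n(a)$.
\end{Theorem}

\Proof Lemma~\ref{l4} applies with $\delta=CLn^{-\gamma(a)}$. This gives the second claim. If $a>a_*$, then $\delta=o(n^{-1/2})$, so the remainder in \eqref{lin} is $o_{\PP}(n^{-1/2})$. The Berry--Esseen bound for the linear term is at most $C\max|\varphi|/(\sigma_1\sqrt n)\le C/\sqrt L$. This proves \eqref{clt}.\done

\begin{Theorem}\label{t4} (\textbf{Central Limit Theorem under corruption})
If $a>1/\pi^2$ and $h$ is given by Lemma~\ref{l3}(iii), then \eqref{clt} holds, and on $\cM'_n(a)$
$$
\max_{S'}|T_h(S')-T_h(S)|=o_{\PP}(n^{-1/2}),
$$
where $S'$ ranges over the samples that differ from $S$ in at most $k_n$ pairs. If $0<a\le1/\pi^2$ and $h$ is given by Lemma~\ref{l3}(ii), then $e_{k_n}(T_h)=O_{\PP}(Ln^{-\beta(a)})$ on $\cM_n'(a)$.
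\end{Theorem}

\Proof If $Z$ is Poisson with mean $\lambda$ and $0<\theta<1$, then $\EE(\lambda+Z)\theta^{2Z}\le2\lambda e^{-\lambda(1-\theta^2)}$. So Lemma~\ref{l4} applies with $\delta=o(n^{-1/2})$ in the first case and with $\delta=CLn^{-\beta(a)}$ in the second. As in Theorem~\ref{t3}, this proves the claims for the uncorrupted sample.

Put $B=L$ in the first case and $B=Ln^{1/2-\beta(a)}$ in the second. For $0\le k\le n$,
$$
|g(k)|+(k+1)|g(k+1)-g(k)|\le CB .
$$
Hence, for $0\le k,k'\le n$,
\begin{equation}\label{lip}
|k'g(k'-1)-kg(k-1)|\le CB|k'-k|,\qquad|g(k')-g(k)|\le CB\,\frac{|k'-k|}{k+1}.
\end{equation}
For the second inequality, sum the increments if $k'\ge k/2$, and use the bound on $|g|$ otherwise.

Let $\lambda_j=n'pp_j$ and $\mu_j=n'qq_j$. These are at least $aL-1$, and $r\le n$. By Chernoff bounds, with probability tending to one, $N_j\le C\lambda_j$ for all $j$, and $M_j\ge\mu_j/2$ for all $j$ with $\mu_j\ge16L$. On $\cM_n'(a)$ this gives $N_j\le CL^2\mu_j\le CL^3(M_j+1)$. In the same way $M_j\le CL^3(N_j+1)$, and both denominators in \eqref{est} exceed $cn$.

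On this event, by \eqref{lip}, replacing $k_n$ pairs changes each numerator in \eqref{est} by at most $CBL^3k_n$. The numerators are $O(Bn)$, and the denominators change by at most $k_n$. So $T_h$ changes by at most $CBL^3k_n/n\le CB/(L^2\sqrt n)$, which is enough in both cases.\done

\noindent\textbf{Remark.} For $a<1$ the plug-in estimator is not even finite. Take the two-symbol law from the proof of Theorem~\ref{t2} and split off $\lfloor n/L^5\rfloor$ symbols whose cells have probability $aL/n$. The resulting law is in $\cM'_n(a)$. The number of empty cells has mean $n^{1-a+o(1)}$ and, by negative correlation, variance at most its mean. So with probability tending to one the plug-in formula has an infinite or undefined term.

\section{Auxiliary results}

We use the maximum principle in the following form. A subharmonic function on a strip or a quadrant is non-positive if it is bounded above and has non-positive upper limits at all but finitely many boundary points.

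\begin{Lemma}\label{l1}
(i) For $0<a\le1/\pi^2$, the maximum of $u(z)$ over $u\in\cV(a)$ and $z\le0$ is $-\beta(a)$. If $a\le a_0:=1/(\pi^2+4)$, it is attained in $\cU(a)$. Also $\beta(a)\le1/2$, with equality exactly at $a=1/\pi^2$.

(ii) $\gamma(1/12)<1/2<\gamma(1/10)$.
\end{Lemma}

\Proof (i) The map $\zeta=x+iy=1/(1-z)$ sends $H$ onto $\{x>0\}$. Since $1-|z|^2=(2x-1)/|\zeta|^2$, it sends $H\cap\{|z|\le1\}$ onto $\{x\ge\frac12\}$. The function
$$
Q(\zeta)=\re\big(1/\zeta-\pi\cot\pi\zeta\big)
$$
is bounded and harmonic on the closed strip $0\le x\le\frac12$. It vanishes on $x=0$ and equals $\re(1/\zeta)$ on $x=\frac12$.

For $u\in\cV(a)$, the function $v=u+a\re(1/\zeta)$ is subharmonic and non-positive, and $v\le-\frac12+aQ$ on $x=\frac12$. By the maximum principle $v\le-x+aQ$ in the strip, that is,
\begin{equation}\label{cot}
u\le-x-a\pi\re\cot\pi\zeta,\qquad0<x\le\tfrac12 .
\end{equation}
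The function $x+a\pi\cot\pi x$ is strictly convex on $(0,\frac12]$ and equals $\frac12$ at $x=\frac12$. Its minimum is at $\sin\pi x=\pi\sqrt a$ and equals $\beta(a)$. This proves the last claim of (i) and shows that $u\le-\beta(a)$ for $z\le-1$. On $[-1,0]$ we have $u\le-\frac12\le-\beta(a)$.

For $\kappa\in\{0,1\}$, define $u_\kappa$ by the right side of \eqref{cot} for $x<\frac12$, and by $-\frac12-\frac{\kappa a}2(1-|z|^2)$ for $x\ge\frac12$. It is continuous, and on each side of the line $x=\frac12$ it is subharmonic and smooth up to the line. The jump of $\partial_xu_\kappa$ across this line is
$$
1-\frac{a\pi^2}{\cosh^2\pi y}-\frac{\kappa a}{1/4+y^2}\ \ge\ 1-a(\pi^2+4\kappa).
$$
So $u_\kappa$ is subharmonic if $a(\pi^2+4\kappa)\le1$. The function $u_\kappa+a\re(1-z)$ is at most $2a-\frac12<0$ for $x\ge\frac12$. In the strip it equals $-x+aQ$, so it is non-positive there by the maximum principle. Thus $u_0\in\cV(a)$ for $a\le1/\pi^2$, and $u_1\in\cU(a)$ for $a\le a_0$. Both attain $-\beta(a)$.

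(ii) Take $u_1$ with parameter $a_0$. By \eqref{elem}, $u=u_1-(\frac1{12}-a_0)\re(1-z)$ belongs to $\cU(1/12)$. Its value at $z=-2$ is
$$
-\frac7{12}+\frac{3-\pi/\sqrt3}{\pi^2+4}>-\frac7{12}+\frac{1.18}{14}>-\frac12 .
$$

Now let $a=1/10$, $u\in\cU(a)$ and $\rho=0.9$, and use the variable $\zeta=x+iy=\rho/(1-z)$. The line $x=\frac12$ corresponds to a circle in the closed unit disc, on which $|1-z|^2=2\rho^2\re(1/\zeta)$. By \eqref{elem}, the function $v=u+a\re(1-z)\le0$ is at most $-\frac12+a\rho^2Q$ on this line. Hence $v\le-x+a\rho^2Q$ in the strip. For real $z\le-0.8$ this reads
$$
-u(z)\ge x+\frac1{10}\Big(0.81\,\pi\cot\pi x+\frac{0.09}x\Big).
$$
Put $t=\frac12-x\ge0$. Then $\pi\cot\pi x\ge\pi^2t+\pi^4t^3/3$ and $1/x\ge2+4t$, so
$$
10\big(-u(z)-\tfrac12\big)\ge26t^3-1.65t+0.18\ge0.18-1.1\sqrt{1.65/78}>0.01 .
$$
On $[-0.8,0]$ the definition of $\cU(a)$ gives $u\le-0.518$. Therefore $\gamma(1/10)\ge0.501$.\done

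The next lemma uses the Ohsawa--Takegoshi theorem \cite{OT} for the unit disc $\mathbb D$, with the constant of \cite{Bl}: \emph{if $\phi$ is subharmonic on $\mathbb D$ and $\phi(0)>-\infty$, there is a holomorphic $G_0$ on $\mathbb D$ with $G_0(0)=1$ and $\int_{\mathbb D}|G_0|^2e^{-\phi}\le\pi e^{-\phi(0)}$.} The integral is with respect to area.

\begin{Lemma}\label{l2}
Assume either (i) $\Gamma=\gamma(a)<1/2$, or (ii) $a<1/\pi^2$ and $\Gamma=\beta(a)$. Let $A=aL+1$ and $f_0(\lambda)=L^{-1}e^{-(\lambda-A)/L}$ on $[A,\infty)$. There is a real function $f$ on $[A,\infty)$ with $|f|\le f_0/2$ such that
\begin{equation}\label{gap}
\int f\,d\lambda=\int f\lambda\,d\lambda=0,\qquad\int f\lambda\ln\lambda\,d\lambda\ge0,\qquad-\int f\ln\lambda\,d\lambda\ge cL^{-5}n^{-\Gamma}.
\end{equation}
The numbers $w_k=\int\Pi_kf_0\,d\lambda$ and $d_k=\int\Pi_kf\,d\lambda$ satisfy
\begin{equation}\label{dist}
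\sum_kk|d_k|\le\frac{CL}{\sqrt n}\quad\text{in both cases},\qquad\sum_k\frac{d_k^2}{w_k}\le\frac{CL}n\quad\text{in case (i)}.
\end{equation}
\end{Lemma}

\Proof Let $\kappa=1$ in case (i) and $\kappa=0$ in case (ii). Choose $u$ in $\cU(a)$ or $\cV(a)$, respectively, and $z_0\le0$, such that $u(z_0)\ge-\Gamma-1/L$. The bounds defining $\cV(a)$ force $-C\le z_0<-1$. We have $u\le0$ on $H$ and $u\le-\Gamma$ on $(-\infty,1)$. The maximum principle in the two quadrants gives $u(z)\le-\Gamma(1-\frac2\pi|\arg(1-z)|)$. In particular $u(z)\le-\Gamma+|\operatorname{Im}z|$ for $\re z\le0$.

\emph{A holomorphic function.} The map $\omega(z)=(z-z_0)/(2-z-z_0)$ sends $H$ conformally onto $\mathbb D$. Apply the Ohsawa--Takegoshi theorem to $\phi=Lu\circ\omega^{-1}$, and put $G=e^{Lu(z_0)/2}(G_0\circ\omega)\,\omega'$. Then
$$
\int_H|G|^2e^{-Lu}\le\pi,\qquad|G(z_0)|^2\ge cn^{-\Gamma}.
$$
For $\re z\le1-1/L$, the mean value inequality gives $|G(z)|^2\le L^2\sup_{|z'-z|<1/L}e^{Lu(z')}$. Therefore
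\begin{equation}\label{G}
|G(z)|^2\le CL^2\times\begin{cases}e^{aL(\re z-1)},&\re z\le1-1/L,\\ n^{-1/2}e^{-\kappa aL(1-|z|^2)/2},&|z|\le1-1/L,\\ n^{-\Gamma},&|z-z_0|\le1/L.\end{cases}
\end{equation}
By the last bound and Cauchy's estimate, $|G'|\le CL^2n^{-\Gamma/2}$ within distance $1/(2L)$ of $z_0$. Hence
\begin{equation}\label{peak}
|G(z)|^2\ge cn^{-\Gamma}\quad\text{for }|z-z_0|\le cL^{-2}.
\end{equation}
With $\theta=1-3/L$, define for $\re z<1/\theta$ the holomorphic function
$$
F(z)=\frac{(1-z)^2}{(3-z)^4}\,e^{(1+3a)(z-1)}\,G(\theta z)\,\overline{G(\theta\bar z)} .
$$
It is non-negative on the real axis and vanishes to at least second order at $1$. Since $aL\theta+1+3a=A$, the bounds \eqref{G} give
\begin{align}
|F(z)|&\le CL^2|3-z|^{-2}e^{A(\re z-1)},&&\re z\le1+1/L,\label{F1}\\
|F(z)|&\le CL^2n^{-1/2}e^{-\kappa A(1-|z|^2)/2},&&|z|\le1+1/L.\label{F2}
\end{align}

\emph{The perturbation.} For real $\lambda$ and $s\le1/L$, let
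$$
\tilde f(\lambda)=\frac1{2\pi}\int_{\mathbb R}F(1+s+iy)\,e^{-\lambda(s+iy)}\,dy .
$$
This is real. By \eqref{F1} and Cauchy's theorem it does not depend on $s$, and $|\tilde f(\lambda)|\le CL^2e^{-(\lambda-A)s}$. Letting $s\to-\infty$ shows that $\tilde f=0$ for $\lambda<A$. Taking $s=1/L$ shows that $|\tilde f|\le CL^3f_0$. By Fourier inversion,
$$
F(z)=\int_A^\infty e^{\lambda(z-1)}\tilde f(\lambda)\,d\lambda,\qquad\re z<1+1/L .
$$
Set $f=cL^{-3}\tilde f$, with $c$ so small that $|f|\le f_0/2$.

The two equalities in \eqref{gap} say that $F(1)=F'(1)=0$. Next we use the identities
$$
\ln\lambda=\int_0^\infty\frac{e^{-x}-e^{-\lambda x}}x\,dx,\qquad\lambda\ln\lambda=\int_0^\infty\frac{e^{-\lambda x}-1+\lambda(1-e^{-x})}{x^2}\,dx,
$$
whose integrands are non-negative for $\lambda\ge1$. By Fubini's theorem,
$$
-\int\tilde f\ln\lambda\,d\lambda=\int_0^\infty\frac{F(1-x)}x\,dx,\qquad\int\tilde f\lambda\ln\lambda\,d\lambda=\int_0^\infty\frac{F(1-x)}{x^2}\,dx .
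$$
Both integrands on the right are non-negative, and the first integral is at least $cL^{-2}n^{-\Gamma}$ by \eqref{peak}. This proves \eqref{gap}.

\emph{The mixtures.} The $d_k$ are the Taylor coefficients of $cL^{-3}F$ at $0$. By \eqref{F2},
$$
|d_k|\le CL^{-1}n^{-1/2}\rho^{-k}e^{-\kappa A(1-\rho^2)/2},\qquad0<\rho\le1+1/L .
$$
The choice $\rho=1+1/L$ gives $|d_k|\le CL^{-1}n^{-1/2}e^{-3k/(4L)}$, and the first part of \eqref{dist} follows.

Now let $\kappa=1$. For $k>A$, integration over $[k,k+1]$ gives $w_k\ge ce^{-k/L}/(L\sqrt k)$. For $k\le A$, integration over $[A,A+1]$ gives $w_k\ge c\,\Pi_k(A)/L$. In the latter range take $\rho^2=k/A$, or let $\rho\to0$ if $k=0$. By Stirling's formula,
$$
d_k^2\le CL^{-2}n^{-1}(A/k)^ke^{k-A}\le CL^{-2}n^{-1}\sqrt{k+1}\ \Pi_k(A).
$$
Combining the two ranges,
$$
\sum_k\frac{d_k^2}{w_k}\le\frac C{nL}\Big(\sum_{k\le A}\sqrt{k+1}+\sum_{k>A}\sqrt k\,e^{-k/(2L)}\Big)\le\frac{C\sqrt L}n .
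$$
This completes the proof of \eqref{dist}.\done

In the last two lemmas $Z$ is a Poisson variable with mean $\lambda$, and
$$
E_1(\lambda)=\int_{-\infty}^0e^{\lambda(z-1)}\frac{dz}{1-z}
$$
is the exponential integral. The formula $\psi(k+1)-\psi(1)=\int_0^1\frac{1-z^k}{1-z}\,dz$ gives the classical identity $\EE\psi(Z+1)=\ln\lambda+E_1(\lambda)$.

\begin{Lemma}\label{l3}
Let $\operatorname{bias}(h)=\sup_{\lambda\ge aL-1}|\EE h(Z)-E_1(\lambda)|$. In each of the following cases there is a finitely supported $h$ with the stated properties.

(i) For $a>0$: $\operatorname{bias}(h)\le Cn^{-\gamma(a)}$, and $\EE(\lambda+Z)h(Z)^2\le CL^2n^{1-2\gamma(a)}$ for all $\lambda\ge aL-1$.

(ii) For $a\le1/\pi^2$: $\operatorname{bias}(h)\le Cn^{-\beta(a)}$ and $|h(k)|\le Cn^{1/2-\beta(a)}(1-1/L)^k$.

(iii) For $a>1/\pi^2$, with $\theta=\frac12(1+\frac1{\pi^2a})$: $\operatorname{bias}(h)\le Cn^{-\pi^2a\theta/2}=o(n^{-1/2})$ and $|h(k)|\le C\theta^k$.
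\end{Lemma}

\Proof Here let $A=aL-1$. Put $\theta=1-1/L$ and $\alpha=a$ in cases (i) and (ii), and put $\alpha=1/\pi^2$ in case (iii). Let $\ell=A\theta/\alpha$. Let $\Gamma=\gamma(a)$ in case (i) and $\Gamma=\beta(\alpha)$ otherwise. We use a norm on sequences and its dual norm. In case (i), with $W_k=\int_A^\infty\lambda\Pi_k(\lambda)\,d\lambda$, they are
$$
\Vert h\Vert^2=\frac1{(a+1)L^2}\sum_kW_kh(k)^2,\qquad\Vert d\Vert_*^2=(a+1)L^2\sum_k\frac{d_k^2}{W_k}.
$$
In the other two cases they are $\Vert h\Vert=\sup_k|h(k)|\theta^{-k}$ and $\Vert d\Vert_*=\sum_k|d_k|\theta^k$.

Let $\nu\ne0$ be a finite signed measure on $[A,\infty)$, with total variation norm $|\nu|$. Put $d_k=\int\Pi_k\,d\nu$ and $K(\nu)=|\nu|+e^{\ell/2}\Vert d\Vert_*$. We claim that
\begin{equation}\label{mod}
\Big|\int E_1\,d\nu\Big|\le C_0\,e^{-\ell\Gamma}K(\nu),
\end{equation}
where $C_0$ depends only on $a$. Let $F(z)=\int e^{\lambda(z-1)}\nu(d\lambda)$, which equals $\sum_kd_kz^k$ for $|z|\le1$. We may assume that $K(\nu)<\infty$ and $F\not\equiv0$. On $H$,
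$$
|F(\theta z)|\le|\nu|\,e^{A(\theta\re z-1)}\le|\nu|\,e^{\ell\alpha(\re z-1)} .
$$
For $|z|\le1$ we have $|F(\theta z)|\le\Vert d\Vert_*$ in cases (ii) and (iii). In case (i) put $t=1-\theta^2|z|^2$, so that $t\ge\max(1/L,\,\theta(1-|z|^2))$. Then
$$
\sum_kW_k|\theta z|^{2k}=\int_A^\infty\lambda e^{-\lambda t}\,d\lambda=e^{-At}\Big(\frac At+\frac1{t^2}\Big)\le(a+1)L^2e^{-\ell a(1-|z|^2)},
$$
and the Cauchy--Schwarz inequality gives $|F(\theta z)|\le\Vert d\Vert_*\,e^{-\ell a(1-|z|^2)/2}$.

Thus $\ell^{-1}\ln(|F(\theta z)|/K(\nu))$ belongs to $\cU(a)$ in case (i), and to $\cV(\alpha)$ otherwise. By the definition of $\gamma$, or by Lemma~\ref{l1}(i), it is at most $\min(-\Gamma,\alpha(z-1))$ for $z\le0$. Consequently
$$
\Big|\int E_1\,d\nu\Big|\le\int_{-\infty}^0|F(z)|\,dz\le\int_{-\infty}^0|F(\theta z)|\,dz\le\Big(\frac\Gamma\alpha+\frac1{\ell\alpha}\Big)e^{-\ell\Gamma}K(\nu),
$$
which is \eqref{mod}.

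Let $\varepsilon=2C_0e^{-\ell\Gamma}$. In the space of continuous functions on $[A,\infty)$ that vanish at infinity, consider all sums $\sum_kh(k)\Pi_k+R$ with $h$ finitely supported, $\Vert h\Vert\le\varepsilon e^{\ell/2}$ and $\sup|R|<\varepsilon$. They form an open convex set. If $E_1$ were not in this set, the Hahn--Banach theorem would give $\nu\ne0$ with $\int E_1\,d\nu\ge\varepsilon K(\nu)$. Then $0<K(\nu)<\infty$, contradicting \eqref{mod}. So there is an $h$ with
$$
\operatorname{bias}(h)\le\varepsilon,\qquad\Vert h\Vert\le\varepsilon e^{\ell/2}.
$$

In cases (i) and (ii), $\ell=L+O(1)$. In case (iii), $\ell=\pi^2a\theta L+O(1)$ and $\Gamma=1/2$. This proves (ii), (iii) and the bias bound in (i). Finally, for $\lambda\ge A$, integration over $[\lambda+1,\lambda+2]$ gives
$$
W_k\ge e^{-2}\lambda(1+1/\lambda)^k\,\Pi_k(\lambda)\ge e^{-2}(\lambda+k)\Pi_k(\lambda),
$$
which yields the second bound in (i).\done

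\begin{Lemma}\label{l4}
Let $\varphi(j,1)=(b_j-\bar b)/p$ and $\varphi(j,0)=(c_j-\bar c)/q$, where $\bar b=\sum_jp_jb_j$ and $\bar c=\sum_jq_jc_j$. For $P\in\cM_n(a)$ we have $\EE\varphi=0$, $\EE\varphi^2=\sigma^2(P)$ and $|\varphi|\le C\sqrt{n/L}$. If $\operatorname{bias}(h)\le\delta$ and $\EE(\lambda+Z)h(Z)^2\le n\delta^2$ for all $\lambda\ge aL-1$, then on $\cM_n(a)$
\begin{equation}\label{lin}
T_h-\mathcal D(P)=\frac1n\sum_{i=1}^n\varphi(X_i,Y_i)+O_{\PP}\Big(\delta+\frac1{\sqrt{nL}}\Big).
\end{equation}
\end{Lemma}

\Proof The functions $\ln x$ and $-1/x$ are both increasing, so their covariance is non-negative under any law of $x$. Hence
\begin{equation}\label{chi}
\Var_{\mathbf p}\Big(\ln\frac{p_j}{q_j}\Big)+\sum_j\frac{q_j^2}{p_j}-1\le\Var_{\mathbf p}(b)\le\sigma_2^2,
\end{equation}
and likewise with $\mathbf p$ and $\mathbf q$ exchanged. In particular $(q_j/p_j)^2\le C/p_j\le Cn/L$, and the same bound holds for $(p_j/q_j)^2$. This gives the bound on $|\varphi|$. The two moments of $\varphi$ follow from its definition.

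\emph{One cell.} Put $\tau=1/L+n\delta^2$. For $\lambda\ge aL-1$ define
$$
U_\lambda(k)=g(k)-\ln\lambda-\frac{k-\lambda}\lambda,\qquad V_\lambda(k)=kg(k-1)-k\ln\lambda-(k-\lambda).
$$
Since $\EE Zg(Z-1)=\lambda\EE g(Z)$, we have $|\EE U_\lambda(Z)|\le\delta$ and $|\EE V_\lambda(Z)|\le\lambda\delta$. We also claim that
\begin{equation}\label{var}
\Var U_\lambda(Z)\le C\tau/\lambda,\qquad\Var V_\lambda(Z)\le C\tau\lambda .
\end{equation}
First take $h=0$ in the definition of $g$, and use the Poisson Poincar\'e inequality $\Var\phi(Z)\le\lambda\,\EE(\phi(Z+1)-\phi(Z))^2$. The increments of $U_\lambda$ and $V_\lambda$ at $k$ are
$$
\frac{\lambda-k-1}{\lambda(k+1)}\qquad\text{and}\qquad\psi(k+1)-\ln\lambda-\mathbf I(k=0).
$$
The first has second moment $O(\lambda^{-3})$, by the Cauchy--Schwarz inequality and $\EE(Z+1)^{-4}\le24\lambda^{-4}$. The second has second moment $O(1/\lambda)$, because $\Var\psi(Z+1)\le\lambda\EE(Z+1)^{-2}\le2/\lambda$. So for $h=0$ the variances are $O(\lambda^{-2})$ and $O(1)$. The terms containing $h$ satisfy $\EE h(Z)^2\le n\delta^2/\lambda$ and $\EE Z^2h(Z-1)^2=\lambda\EE(Z+1)h(Z)^2\le\lambda n\delta^2$. This proves \eqref{var}.

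\emph{Summation over cells.} Extend the sample to an infinite sequence. Since $\PP(\tilde n>n)\to0$, we may treat $N_j,M_j$ as independent Poisson variables with means $\lambda_j=n'pp_j$ and $\mu_j=n'qq_j$. These means are at least $aL-1$. We have the identity
$$
N_j\big(g(N_j-1)-g(M_j)\big)=N_j\ln\frac{\lambda_j}{\mu_j}+(N_j-\lambda_j)-\frac{\lambda_j}{\mu_j}(M_j-\mu_j)+R_j,
$$
where
$$
R_j=V_{\lambda_j}(N_j)-\frac{(N_j-\lambda_j)(M_j-\mu_j)}{\mu_j}-N_jU_{\mu_j}(M_j).
$$
The $R_j$ are independent, $|\EE R_j|\le2\lambda_j\delta$, and by \eqref{var}
$$
\Var R_j\le C\big(\tau\lambda_j+\lambda_j/\mu_j+\tau\lambda_j^2/\mu_j+\lambda_j^2\delta^2\big).
$$
By the counterpart of \eqref{chi}, $\sum_j\lambda_j^2/\mu_j\le Cn$. It follows that $\EE(\sum_jR_j)^2\le Cn\tau$.

Note that $\bar b=\sum_jp_j\ln(p_j/q_j)$ and $\bar b+\bar c=\mathcal D(P)$. The first fraction in \eqref{est} equals
$$
\ln\frac pq+\bar b+\frac1{\sum_jN_j}\Big[\sum_j(N_j-\lambda_j)\Big(1+\ln\frac{p_j}{q_j}-\bar b\Big)-\frac pq\sum_j\frac{p_j}{q_j}(M_j-\mu_j)+\sum_jR_j\Big].
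$$
The $R_j$ contribute $O_{\PP}(\sqrt{\tau/n})$. The other two sums in the bracket are $O_{\PP}(\sqrt n)$ by \eqref{chi} and its counterpart. Dividing them by $n'p$ instead of $\sum_jN_j$ therefore costs $O_{\PP}(1/n)$. Add the corresponding expression for the second fraction. The terms $\pm\ln(p/q)$ cancel, and we obtain
$$
T_h-\mathcal D(P)=\frac1{n'}\sum_{i\le\tilde n}\varphi(X_i,Y_i)+O_{\PP}\big(\sqrt{\tau/n}\big).
$$
Finally, $\tilde n$ is independent of the sample and $\EE|\tilde n-n|\le Cn^{2/3}$. So replacing both $\tilde n$ and $n'$ by $n$ costs $O_{\PP}(n^{-2/3})$. This proves \eqref{lin}.\done

\end{document}
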